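# Exact Machine Unlearning with Near-Optimal Recomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamais is a procedure that updates a trained model after an example is deleted or inserted, so that the model and all stored state have exactly the law they would have after retraining. It scores the stored training run by one cumulative importance weight and, on a refusal, repairs the run in a single pass. The probability of a repair equals the total variation distance between the old and new runs, which is the least possible. For Lipschitz convex losses on $n$ examples in dimension $d$, smooth or not, recomputing on a $\rho$ fraction of requests gives excess empirical risk $O(\min\{\sqrt d/(\rho n),\,1/\sqrt{\rho n}\})$. When $d$ and $1/\rho$ exceed a multiple of $\log n$, no procedure trained with polynomially many gradient calls improves on this by more than a logarithmic factor, even with unlimited memory and only approximate unlearning. This closes the gaps left by Ullah et al. (2021).

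## 1 Introduction

*Exact unlearning* requires that a learning system, after the removal of an example, be distributed as if that example had never been present (Cao & Yang, 2015; Ginart et al., 2019). Retraining meets the requirement but has two drawbacks. One is *computation*: every request costs a whole training run. The other is *data access*: every request reopens the records of all the remaining users.

Ullah et al. (2021) proposed *total variation (TV) stability* as a remedy. If one edit moves the law of the training run by at most $\rho$ in total variation, a maximal coupling keeps the old run with probability at least $1-\rho$. Their implementable coupling is not maximal, because it tests the $T$ steps of the run one at a time and loses a factor $\sqrt T$. For smooth convex losses it gives excess risk $(\sqrt d/(\rho n))^{4/5}$, where a maximal coupling would give $\sqrt d/(\rho n)$. They left open whether this gap can be closed, and whether other stable learners could be more accurate still.

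We take the remedy from safe reinforcement learning. Dejavu (Tangri & Calliess, 2026) evaluates a candidate policy on trajectories of a baseline policy, using importance weights from which the environment cancels. It clips only the product of these weights, so that their fluctuations can offset. In unlearning, the training run is the trajectory, the learners before and after the edit are the two policies, and the retained data are the environment. Testing step by step then amounts to clipping every factor. We ask: *how accurate can a model be if it must stay exactly unlearned over an unbounded sequence of edits, while only a $\rho$ fraction of those edits touch the retained data?*

We answer with a procedure called Jamais, after *jamais vu*, and make the following contributions:

- **A maximal test with one-pass repair** (Section 4): For any sequential learner with computable step densities, every prefix of the stored run is kept with the largest probability that exactness allows.
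- **Lifetime exactness** (Section 5): Noisy mini-batch gradient methods, with any update rule and no convexity, can be edited exactly and indefinitely without the factor $\sqrt T$.
- **Accuracy** (Section 6): The excess empirical risk is $O(\min\{\sqrt d/(\rho n),1/\sqrt{\rho n}\})$ for all Lipschitz convex losses, at an expected cost per edit of $O(\rho)$ trainings.
- **Lower bounds** (Section 6): This rate is optimal up to a constant among TV-stable learners, and up to a logarithm among all procedures trained with polynomially many gradient calls.

## 2 Related Work

**Exact unlearning.** Early methods rely on problem structure or on sharding (Ginart et al., 2019; Bourtoule et al., 2021). Ullah et al. (2021) couple noisy gradient runs by per-step rejection and reflection, a rule that remains in use (Yin et al., 2026). Ullah & Arora (2023) reduce its loss to logarithms for learners built from prefix sums, and Nguyen-Tang & Arora (2026) carry that approach to reinforcement learning. Jamais needs no such structure. With $a=\sqrt d/(\rho n)$, the rates at an expected cost of about $\rho$ trainings per edit are as follows.

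| Excess risk | Previous | This paper |
|---|---|---|
| Empirical, smooth | $\min\{a^{4/5},(\rho n)^{-1/2}\}$ (Ullah et al., 2021) | $\min\{a,(\rho n)^{-1/2}\}$, also nonsmooth |
| Population, smooth | $\tilde O(n^{-1/2}+a)$ (Ullah & Arora, 2023) | $n^{-1/2}+a$ |
| Population, nonsmooth | $\tilde O(n^{-1/2}+a^{1/2})$ (Ullah & Arora, 2023) | $n^{-1/2}+a$ |

**Lower bounds.** For TV-stable learners, Ullah et al. (2021) prove $\Omega(1/(\rho n))$, and $\Omega(1/\sqrt{\rho n})$ in large dimension under a bound on the output density. For approximate unlearning, Huang & Canonne (2023) give tight bounds for procedures without side information, while Sekhari et al. (2021) show that a stored Hessian helps when Hessians are Lipschitz. Our main lower bound allows arbitrary stored information.

**Maximal couplings of processes.** Couplings that maximize the probability of agreement on every prefix at once are known to exist (Völlering, 2016; Ernst et al., 2019). The closest algorithmic work is block verification for speculative decoding (Sun et al., 2025). It also replaces per-step tests by cumulative ones, and its greedy variant uses the residuals of Section 4, normalized by sums over a finite vocabulary. We do not claim the coupling itself. Our implementation extends the classical rejection loop for a single maximal coupling (Thorisson, 2000). It needs no normalizing constants, and for gradient methods its rejected draws never touch the retained data.

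## 3 Preliminaries

**Edits and recomputation.** A dataset $S$ is a set of examples, each with an identifier $z$ and a loss $f(\cdot,z):\mathbb R^d\to\mathbb R$. A procedure sees the identifiers. It learns about the losses through *calls*, each of which returns $f(w,z)$ and a fixed measurable subgradient $\nabla f(w,z)$ at a chosen pair $(w,z)$. Training produces a *state*, which includes a model $\hat w$ in a known closed convex subset $\mathcal W$ of the unit ball. With $F_S=|S|^{-1}\sum_{z\in S}f(\cdot,z)$, the *excess empirical risk* is
$$\mathcal E(S)=\mathbb E[F_S(\hat w)]-\min_{\mathcal W}F_S .$$

An *edit* inserts or deletes one example. As in Ullah et al. (2021), dataset sizes stay in $[n/2,2n]$ for a fixed parameter $n$. A procedure is *exact* if, after every edit, its state has the law of the state produced by training on the current dataset. An edit *recomputes* if it makes a call on any example other than the edited one. For $\rho\in[1/n,1]$, the goal is
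$$\boxed{\;\text{minimize }\sup_S\mathcal E(S)\quad\text{s.t. the procedure is exact and }\ \mathbb P(\text{an edit recomputes})\le\rho .\;}$$
We also want an edit to cost $O(\rho)$ trainings in expectation. A learner is *$\rho$-TV-stable* if one edit moves the law of $\hat w$ by at most $\rho$ in total variation. We assume exact real arithmetic and exact Gaussian sampling.

**Cumulative importance weights.** A *trajectory* is a sequence $x_{1:T}$ with entries in standard Borel spaces. A *prefix* is $h=x_{1:t}$ with $0\le t\le T$, and $hy$ is its extension by $y$. The *baseline* and the *candidate* generate trajectories from jointly measurable step densities $p(y\mid h)$ and $q(y\mid h)$, taken with respect to a common $\sigma$-finite measure at each step. Write $P(h)$ and $Q(h)$ for the products of these densities along $h$. The *cumulative importance weight* is
$$R(h)=Q(h)/P(h)\in[0,\infty],\qquad R(\emptyset)=1 .$$
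Let $\Delta=Q-P$, with positive and negative parts $\Delta_+$ and $\Delta_-$. The TV distance between the two laws of the first $t$ steps is
$$\delta_t=\int\Delta_+(x_{1:t})\,dx_{1:t}=\int\Delta_-(x_{1:t})\,dx_{1:t}\le\delta_T .$$
Every coupling $(X,Y)$ of $P$ and $Q$ satisfies $\mathbb P(X_{1:t}\ne Y_{1:t})\ge\delta_t$.

## 4 Jamais's Test

We begin with a single edit. The stored trajectory is $X\sim P$, and we must return a trajectory $Y\sim Q$.

**Assumption 4.1 (Computable weights).** At any prefix $h$ we can sample from $q(\cdot\mid h)$ and evaluate $q(y\mid h)/p(y\mid h)$.

The test draws $U$ uniformly from $[0,1]$ and keeps $X$ if
$$\boxed{\;U\le R(X).\;}\tag{1}$$
It passes with probability $\mathbb E[\min(R(X),1)]=1-\delta_T$. In the terms of Tangri & Calliess (2026), this is the retained mass of the cumulative clip at level one. Appendix B treats the per-step alternative.

After a refusal, exactness requires a sample from the density $\Delta_+/\delta_T$. Rejection sampling of whole trajectories takes $1/\delta_T$ retrainings on average, which cancels the entire saving. Algorithm 1 instead moves up and down the tree of prefixes. Its first trial is the test (1).

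**Algorithm 1: Test and repair**

Set $h\leftarrow X$ and repeat the following *trial* with fresh randomness.

1. With probability $(1-R(h))_+$, **remove** the last entry of $h$ and end the trial.
2. Otherwise, if $h$ has length $T$, **return** $Y=h$.
3. Otherwise, draw $y\sim q(\cdot\mid h)$. With probability $(1-1/R(hy))_+$, **extend**: $h\leftarrow hy$.

**Theorem 4.2 (Exactness and optimality of each test).** *Under Assumption 4.1, Algorithm 1 terminates almost surely, and:*

1. *$Y$ has law $Q$.*
2. *All removals precede all extensions, so there are at most $T$ of each.*
3. *For every $t$, entry $t$ is removed and regenerated with probability exactly $\delta_t$. Hence $\mathbb P(X_{1:t}\neq Y_{1:t})=\delta_t$, the minimum over all couplings.*
4. *The expected number of draws in line 3, accepted or not, is at most $T$.*

See Appendix A.1 for a proof.

**Remark 4.3 (Draws and extensions have different prices).** Rejected draws are all made at a prefix that has already been reached, where the step distribution is known. Only an extension creates a new prefix, and the expected number of extensions is $\sum_t\delta_t\le T\delta_T$. In particular, if the whole trajectory is $(\varepsilon,\delta)$-differentially private, then $\delta_T\le1-e^{-\varepsilon}+\delta$, so at most an $\varepsilon+\delta$ fraction of the steps is regenerated on average.

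## 5 A Sequence of Edits

We now apply the test to a *noisy gradient method* with $T$ steps, sampling rate $\gamma\in(0,1]$, noise level $\sigma\ge1$ and smoothing radius $r\ge0$. At step $t$, every example joins the batch $A_t$ independently with probability $\gamma$. Each member carries its own perturbation $u$, uniform in the ball of radius $r$. The method computes
$$v_t=\sum_{(z,u)\in A_t}\nabla f(w_t+u,z)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I).\tag{2}$$
The query point $w_t$ is any measurable function of $v_{1:t-1}$, and the model is any measurable function of $v_{1:T}$. These functions and the parameters may depend on $n$ but not on $S$. The state is $(A_t,\xi_t,v_t)_{t\le T}$.

**Assumption 5.1 (Bounded gradients).** $\|\nabla f(w,z)\|\le1$ for all $w,z$. In this section the bound may be enforced by clipping.

**Assumption 5.2 (Edit–state independence).** The sequence of edits does not depend on the randomness of the procedure.

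Consider an edit, in either direction, between $S^-$ and $S^+=S^-\cup\{z\}$. Let $A_t^-$ be the part of the batch in $S^-$, and let $b_t$ indicate whether $z$ is in the batch. Let $u_t$ be the perturbation of $z$, and put
$$g_t=\nabla f(w_t+u_t,z),\qquad e_t=\xi_t+b_tg_t .$$
We condition on $u_{1:T}$ and take $x_t=(A_t^-,e_t)$ as the trajectory, leaving the indicators $b_t$ out of it. Under both datasets, $v_t$ is the same function of $x_{1:t}$, namely $e_t$ plus the sum of the gradients over $A_t^-$. With $\nu$ the law of $A_t^-$, the step laws are
$$\nu\otimes\mathcal N(0,\sigma^2I)\ \text{ on }S^-,\qquad \nu\otimes\big[(1-\gamma)\mathcal N(0,\sigma^2I)+\gamma\mathcal N(g_t,\sigma^2I)\big]\ \text{ on }S^+.\tag{3}$$
The density of the second with respect to the first is
$$\omega_t=1-\gamma+\gamma\exp\Big(\frac{2\langle g_t,e_t\rangle-\|g_t\|^2}{2\sigma^2}\Big).\tag{4}$$
The current batch of retained examples has cancelled. A draw can therefore be accepted or rejected before that batch is sampled.

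**Algorithm 2: Jamais, for an edit of example $z$**

1. Keep the stored perturbations of $z$, and draw a fresh $u_t$ wherever none is stored.
2. Compute $g_t$, $e_t$ and $\omega_t$ along the stored run. For an insertion, $b_t=0$ here.
3. Run Algorithm 1 with per-step weights $\omega_t$ for an insertion and $1/\omega_t$ for a deletion. In each draw, sample only $e_t$. On an extension, sample $A_t^-$ and compute $v_t$.
4. For a deletion, set all $b_t=0$. For an insertion, set $b_t=1$ independently with probability $1-(1-\gamma)/\omega_t$, evaluated on the returned trajectory.
5. Store $v_t$, the noise $\xi_t=e_t-b_tg_t$, and the batch $A_t^-$ with $(z,u_t)$ added when $b_t=1$. Erase everything else.

**Theorem 5.3 (Lifetime exactness of Jamais).** *Under Assumptions 5.1 and 5.2, Algorithm 2 is exact after every edit of an unbounded sequence. With $\rho=\gamma\sqrt T/\sigma$, each edit:*

1. *recomputes with probability at most $\rho$, and never recomputes more than $T$ steps;*
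2. *makes at most $2T$ calls on the edited example and, in expectation, at most $\rho\,\gamma|S^-|T$ calls on the others.*

See Appendix A.2 for a proof.

Training on $S$ makes $\gamma|S|T$ calls in expectation. An edit therefore costs $O(\rho)$ trainings whenever $\gamma n\ge1/\rho$. By Theorem 4.2(4), the weights and the rejected draws add $O(Td)$ expected arithmetic operations.

## 6 Recomputation Cost and Model Quality

From here on, all losses are convex and $1$-Lipschitz on $\mathbb R^d$.

**Theorem 6.1 (Accuracy of Jamais).** *For every $\rho\in[1/n,1]$ there is a procedure that, under Assumption 5.2, is exact, recomputes on each edit with probability at most $\rho$, and satisfies*
$$\mathcal E(S)\le C\min\Big\{\frac{\sqrt d}{\rho n},\frac1{\sqrt{\rho n}}\Big\}\tag{5}$$
*for an absolute constant $C$. Training makes $O(n^2)$ calls in expectation, and an edit makes $O(\rho)$ times as many expected calls as training.*

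See Appendix A.3 for a proof and for sharper counts of the calls.

For example, take $d\le n^{2/5}$ and $\rho=\sqrt{d/n}$. Without any smoothness, the procedure reaches excess empirical risk $O(1/\sqrt n)$ with $O(n)$ expected calls in training and $O(\sqrt{nd})$ per edit.

**Proposition 6.2 (Population risk).** *There is a procedure with the same exactness, recomputation probability and relative edit cost, and polynomially many calls, whose expected excess population risk on an i.i.d. dataset is $O(1/\sqrt n+\sqrt d/(\rho n))$.*

See Appendix A.4 for a proof.

We next show that no TV-stable learner improves on (5).

**Proposition 6.3 (Lower bound for stable learners).** *Let $\mathcal W$ be the unit ball and $1/n\le\rho\le1/4$. For every $\rho$-TV-stable learner there is a dataset of $n$ linear losses with*
$$\mathcal E(S)\ge\frac1{64}\min\Big\{\frac{\sqrt d}{\rho n},\frac1{\sqrt{\rho n}}\Big\}.$$

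See Appendix A.5 for a proof.

This does not yet bound unlearning procedures, which need not be stable. Linear losses, for instance, can be unlearned with no error and no recomputation by storing the sum of their gradients. The next result covers every use of stored information.

**Theorem 6.4 (Lower bound for all procedures).** *Let $\mathcal W$ be the unit ball, $N\ge1$ and $J=\lceil8\ln(8N)\rceil$. Suppose $d\ge J$ and $1/n\le\rho\le1/(8J)$. Consider a procedure with unlimited memory that has the following properties on datasets of $1$-smooth losses.*

1. *Training makes at most $N$ calls in expectation.*
2. *In any fixed sequence of $\ell$ deletions after training, the expected number that recompute is at most $\rho\ell$.*
3. *After such a sequence, the law of the model is within TV distance $1/8$ of its law under training on the remaining data.*

*Then, for an absolute constant $c>0$, some dataset of $n$ such losses has*
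$$\mathcal E(S)\ge c\min\Big\{\frac{\sqrt d}{\rho nJ},\frac1{\sqrt{\rho nJ}}\Big\}.$$

See Appendix A.6 for a proof.

For polynomial $N$, Theorems 6.1 and 6.4 match up to a factor $O(\log n)$. The upper bound handles nonsmooth losses and insertions, and is exact for the whole state. The lower bound uses only smooth losses, deletions and approximate unlearning of the model. None of these three relaxations therefore gains more than a logarithm in the stated range.

Some dependence on $N$ is unavoidable. With exponentially many calls in $d$, a learner can tabulate every loss on a net of $\mathcal W$ and never recompute.

## 7 Conclusion

Jamais treats an edit as an off-policy test of the stored training run. One cumulative importance weight decides whether the run is kept, and the same weights guide a one-pass repair when it is not. TV stability of a run with computable weights thus converts into exact unlearning with no loss. For Lipschitz convex losses, the resulting trade-off between accuracy and recomputation probability is optimal up to a logarithmic factor.

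## 8 Limitations and Future Work

Theorem 6.4 leaves a logarithmic gap and does not cover $d<J$ or $\rho>1/(8J)$. It bounds how often the retained data must be consulted. We do not claim that our absolute numbers of calls are optimal, and the number in Proposition 6.2 is large. Like the method of Ullah et al. (2021), Jamais stores the whole run. Exactness concerns the state at each single time, and we give no guarantee for edits chosen after seeing earlier models. The paper contains no experiments.

## A Proofs

### A.1 Proof of Theorem 4.2

An extension leads only to a prefix with $R>1$, where a removal has probability zero. So no removal follows an extension. The empty prefix has $R=1$, so no removal is attempted there. This proves (2).

**One visit.** Fix a prefix $h$ of length less than $T$. The step densities integrate to one, so $\int\Delta(hy)\,dy=\Delta(h)$. Separating positive and negative parts gives the *balance identity*
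$$Z(h):=\Delta_-(h)+\int\Delta_+(hy)\,dy=\Delta_+(h)+\int\Delta_-(hy)\,dy .\tag{6}$$
Let $M(h)=\max(P(h),Q(h))$, which is almost surely positive at every visited prefix. A trial at $h$ removes with probability $\Delta_-(h)/M(h)$ and draws with probability $Q(h)/M(h)$. It extends to $hy$ with density
$$\frac{Q(h)}{M(h)}\,q(y\mid h)\Big(1-\frac{P(hy)}{Q(hy)}\Big)_+=\frac{\Delta_+(hy)}{M(h)} .$$
A trial therefore leaves $h$ with probability $Z(h)/M(h)$. If $Z(h)>0$, the visit lasts a geometric number of trials and ends in
$$\text{a removal with probability }\frac{\Delta_-(h)}{Z(h)},\qquad\text{an extension to }hy\text{ with density }\frac{\Delta_+(hy)}{Z(h)}.\tag{7}$$
By Wald's identity, the visit makes $Q(h)/Z(h)$ draws in expectation.

Below, the *density of an event at $h$* means the density, over prefixes of a given length, of the sub-probability measure that records the prefix at which the event occurs.

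**Removals.** We claim that a removal from $h$ has density $\Delta_-(h)$. At length $T$ the density is $P(h)(1-R(h))_+=\Delta_-(h)$. Assume the claim at length $t+1$, and let $h$ have length $t$. Arrival at $h$ by a removal then has density $\int\Delta_-(hy)\,dy$.

If $\Delta(h)\ge0$, there is no removal from $h$, as claimed. If $\Delta(h)<0$, then $h$ is never reached by an extension, and its arrival density equals $Z(h)$ by (6). By (7), the removal density is $\Delta_-(h)$. The claim follows by backward induction.

**Extensions.** We claim that arrival at $h$ by an extension has density $\Delta_+(h)$. For the empty prefix both sides vanish. Assume the claim at length $t<T$. Adding the two kinds of arrival, visits to $h$ have total density
$$\Delta_+(h)+\int\Delta_-(hy)\,dy=Z(h).$$
Prefixes of length $t$ with $Z(h)=0$ are thus almost surely never visited. By (7), an extension to $hy$ has density $Z(h)\cdot\Delta_+(hy)/Z(h)=\Delta_+(hy)$. The claim follows by forward induction.

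**Conclusion.** There are at most $2T$ moves and every visit is almost surely finite, so the algorithm terminates. A trajectory $x$ is returned either by the first trial, with density $\min(P(x),Q(x))$, or after an extension, with density $\Delta_+(x)$. These add to $Q(x)$, which proves (1).

Integrating the removal density over prefixes of length $t$ gives $\delta_t$. If entry $t$ is not removed, then $Y_{1:t}=X_{1:t}$. Together with the coupling inequality this proves (3).

Finally, the expected number of draws at prefixes of any one length is $\int_{Z>0}Z\cdot Q/Z\le1$. Summing over the $T$ lengths proves (4). ∎

### A.2 Proof of Theorem 5.3

**Exactness.** By Assumption 5.2 we may fix the edit sequence. Each edit uses fresh randomness, so by induction it suffices to treat one edit whose input state has the training law.

On either dataset, think of training as first drawing all of $u_{1:T}$ independently. The value $u_t$ affects the run only when $b_t=1$, and in that case it is stored. Line 1 of Algorithm 2 therefore produces the correct joint law of the state and $u_{1:T}$. The marginal law of $u_{1:T}$ is the same on both datasets.

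Given $u_{1:T}$, the vector $g_t$ is a function of $x_{1:t-1}$. The variables $A_t^-$, $b_t$ and $\xi_t$ are independent of each other and of the past. Hence the trajectory has the step laws (3). In each of them $A_t^-$ is independent of $e_t$, and it does not enter (4). Sampling $A_t^-$ only after acceptance thus leaves the law of Algorithm 1 unchanged. By Theorem 4.2(1), the pair $(u_{1:T},Y)$ has its law under training on the new dataset.

For a deletion, the training state is the function of $Y$ stored in line 5. For an insertion, let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. Given $u_{1:T}$, the joint density of $(x_{1:T},b_{1:T})$ under training on $S^+$, with the batches measured by $\nu$, is
$$\prod_{t\le T}\gamma^{b_t}(1-\gamma)^{1-b_t}\varphi(e_t-b_tg_t).$$
Given also the trajectory, the $b_t$ are therefore independent with $\mathbb P(b_t=0)=(1-\gamma)/\omega_t$. Line 4 samples from this conditional law, so line 5 stores a state with the training law.

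**Cost.** Fix $u_{1:T}$, and let $P^-$ and $P^+$ be the two trajectory laws. Under $P^-$, the exponential in (4) has conditional mean $1$ and conditional second moment $e^{\|g_t\|^2/\sigma^2}$. As in the moment calculation for private gradient descent (Abadi et al., 2016),
$$\mathbb E_{P^-}[\omega_t^2\mid x_{1:t-1}]=1+\gamma^2\big(e^{\|g_t\|^2/\sigma^2}-1\big)\le e^{2\gamma^2/\sigma^2},\tag{8}$$
because $\|g_t\|\le1\le\sigma$ and $e^s-1\le2s$ on $[0,1]$. Then
$$\begin{aligned}
2\delta_T^2&\le \mathrm{KL}(P^+\,\|\,P^-)&&\text{[Pinsker]}\\
&\le\ln\mathbb E_{P^+}\Big[\prod_t\omega_t\Big]=\ln\mathbb E_{P^-}\Big[\prod_t\omega_t^2\Big]&&\text{[Jensen, change of measure]}\\
&\le 2T\gamma^2/\sigma^2=2\rho^2&&\text{[(8), tower property]}.
\end{aligned}$$

The query points of the stored run are functions of the stored $v_t$, so retained examples are called only at extensions. By Theorem 4.2, an extension occurs with probability $\delta_T\le\rho$, there are at most $T$ of them, and their expected number is at most $\rho T$. Each samples a fresh batch of mean size $\gamma|S^-|$. The edited example is called once at each of the $T$ stored prefixes of length less than $T$, and at most once per extension. ∎

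### A.3 Proof of Theorem 6.1

We use three published facts. The combination of the first two with added noise follows Kulkarni et al. (2021).

- **Acceleration** (Lan, 2012). Let $F$ be convex and $\Lambda$-smooth on $\mathcal W$, with unbiased stochastic gradients of variance at most $V$. There is an update rule, depending only on $\mathcal W,\Lambda,V,T$, whose output after $T$ steps has expected error $O(\Lambda/T^2+\sqrt{V/T})$.
- **Smoothing** (Duchi et al., 2012). Let $f$ be convex and $1$-Lipschitz, and let $u$ be uniform in the ball of radius $r>0$. Then $f_r(w)=\mathbb E f(w+u)$ is convex and $(\sqrt d/r)$-smooth, $f\le f_r\le f+r$, and $\nabla f_r(w)=\mathbb E\nabla f(w+u)$.
- **Projected subgradient descent.** With step size $\eta$ and unbiased subgradients of second moment at most $G^2$, the average of $T$ iterates in $\mathcal W$ has expected error at most $2/(\eta T)+\eta G^2/2$.

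**The case $d\le\rho n$.** Put $\alpha=\sqrt d/(\rho n)\le1$, $r=\alpha$ and $L=\sqrt d/\alpha$. If the losses are known to be $L$-smooth, one may instead use that $L$ and $r=0$. Choose
$$T=\Big\lceil\max\Big\{\sqrt{\frac L\alpha},\frac1{n\alpha^2}\Big\}\Big\rceil,\quad B=\max\Big\{\frac1{\alpha^2T},\frac{\rho n}{\sqrt T},\frac1\rho\Big\},\quad\gamma=\frac Bn,\quad\sigma=\frac{\gamma\sqrt T}\rho .$$
Each term in $B$ is at most $n$, so $\gamma\le1$. The second term gives $\sigma\ge1$. Hence Theorem 5.3 applies with the given $\rho$.

Let $\tilde F=n^{-1}\sum_{z\in S}f_r(\cdot,z)$, which is $2L$-smooth. The vector $v_t/B$ is an unbiased gradient of $\tilde F$ at $w_t$. Its variance is at most
$$\frac{\gamma|S|+d\sigma^2}{B^2}\le\frac2B+\frac{dT}{(\rho n)^2}\le3\alpha^2T .$$
The accelerated rule therefore has expected error $O(L/T^2+\alpha)=O(\alpha)$ on $\tilde F$. Passing to $F_S$ multiplies the error by $n/|S|\le2$ and adds at most $r$. So $\mathcal E(S)=O(\alpha)$.

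Training makes between $BT/2$ and $2BT$ expected calls, where
$$BT=\max\{\alpha^{-2},\ \rho n\sqrt T,\ T/\rho\}.$$
An edit makes at most $2T+2\rho BT\le4\rho BT$ expected calls. With $L=\sqrt d/\alpha$ and $\alpha\ge\sqrt d/n$ we have $T\le n$, so $BT\le n^2$. In the example of Section 6, $\alpha=n^{-1/2}$ and $T=\Theta(d^{1/4}\sqrt n)$, which gives $BT=O(n+d^{5/8}n^{3/4})$.

**The case $d>\rho n$.** Here subsampling suffices, as in Ullah et al. (2021). Use (2) with $T=\lfloor\rho n\rfloor$, $\gamma=1/n$ and $\sigma=r=0$. The batch size has second moment at most $6$, and hence so does $v_t$. Projected subgradient descent with $\eta=1/\sqrt T$ gives $\mathcal E(S)=O(1/\sqrt{\rho n})$.

For an insertion, draw the batch indicators of the new example. For a deletion, look them up and erase them. If all are zero, keep the run. Otherwise rerun it with the same indicators for the other examples. The state is a deterministic function of independent indicators, so this is exact. A rerun has probability at most $T/n\le\rho$ and is independent of the other indicators. An edit thus makes $O(\rho T)$ expected calls, while training makes $\Theta(T)$. ∎

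### A.4 Proof of Proposition 6.2

Let $\alpha=\max\{n^{-1/2},\sqrt d/(\rho n)\}$. If $\alpha>1$, a constant model suffices. Otherwise take
$$\gamma=1,\qquad r=0,\qquad T=\lceil\alpha^{-4}\rceil,\qquad \sigma=\sqrt T/\rho,\qquad\eta=1/(\alpha T).$$
Run projected subgradient descent with the vectors $v_t/n$. Theorem 5.3 gives the claims about edits. The second moment of $v_t/n$ is at most $4+\alpha^2T$, so $\mathcal E(S)=O(\alpha)$.

For generalization we use the stability argument of Bassily et al. (2020). Run the method with the same noise on two datasets that differ by replacing one example, and let $D_t$ be the distance between the iterates. Projection is nonexpansive, and the subgradients of the shared losses are monotone. Hence
$$D_{t+1}^2\le D_t^2+4\eta D_t/n+16\eta^2 .$$
So $D=\max_tD_t$ satisfies $D^2\le4\eta TD/n+16\eta^2T$, which gives
$$D\le4\eta T/n+4\eta\sqrt T\le8\alpha .$$
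Replacing one example therefore changes the loss of the model on any example by at most $8\alpha$. This bounds the expected difference between population and empirical risk (Bousquet & Elisseeff, 2002). Since $\mathbb E\min_{\mathcal W}F_S$ is at most the optimal population risk, the excess population risk is $O(\alpha)$. ∎

### A.5 Proof of Proposition 6.3

The proof is an Assouad argument of the kind used for private estimation by Acharya et al. (2021). Let $k=\lfloor1/(4\rho)\rfloor\ge1/(8\rho)$ and $m=\min\{d,\lfloor n/k\rfloor\}\ge\min\{d,\rho n\}$. For $s\in\{\pm1\}^m$, let $S(s)$ contain $k$ examples with loss $-s_iw_i$ for each $i\le m$, and fill it to size $n$ with zero losses.

Flipping $s_i$ takes $k$ insertions and $k$ deletions, so it moves the law of $\hat w$ by at most $2k\rho\le1/2$. For uniform $s$, it follows that $\mathbb P(s_i\hat w_i\le0)\ge1/4$. Padding $s$ with zeros to length $d$,
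$$\begin{aligned}
\mathbb E_s\,\mathcal E(S(s))&=\frac{k\sqrt m}n\,\mathbb E\big[1-\langle s/\sqrt m,\hat w\rangle\big]\\
&\ge\frac{k\sqrt m}{2n}\,\mathbb E\|\hat w-s/\sqrt m\|^2&&[\|\hat w\|\le1]\\
&\ge\frac{k\sqrt m}{8n}&&[\text{each wrong sign contributes at least }1/m].
\end{aligned}$$
Substituting the bounds on $k$ and $m$ gives the claim. ∎

### A.6 Proof of Theorem 6.4

We split the coordinates into blocks. A few deletions can steer the minimizer of a block to any of exponentially many locations. Each location hides a sign that only a nearby call on a retained example reveals.

**Parameters.** Set
$$k=\Big\lfloor\frac1{8\rho J}\Big\rfloor,\quad m=\big\lfloor\min\{d/J,\rho n\}\big\rfloor,\quad r=\frac1{2\sqrt m},\quad a=\frac r{\sqrt J},\quad K=\frac ka=2k\sqrt{mJ}.$$
Then $k,m\ge1$, $kmJ\le n/8$ and $K\le n/4$. Split the first $mJ$ coordinates of $w$ into blocks $w^1,\dots,w^m\in\mathbb R^J$. The losses will ignore the other coordinates.

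By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most an $e^{-J/8}$ fraction of $\{\pm1\}^J$. Greedy selection thus gives a code $\mathcal C\subset\{\pm1\}^J$ with $|\mathcal C|\ge e^{J/8}\ge8N$ and pairwise Hamming distances at least $J/4$. The points $as$, for $s\in\mathcal C$, have norm $r$ and pairwise distances at least $r$.

**The losses.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/36]$ and $0$ on $[1/9,\infty)$. On $\mathbb R^J$ let $\beta(x)=x_1\chi(\|x\|^2)$. With $\mathbf e_1$ the first basis vector,
$$\nabla\beta=\chi\,\mathbf e_1+2x_1\chi'x,\qquad\nabla^2\beta=2\chi'\,(\mathbf e_1x^\top+x\mathbf e_1^\top+x_1I)+4x_1\chi''xx^\top .$$
Both are bounded in norm independently of $J$. Fix an absolute constant $\kappa\in(0,1/12]$ with $\kappa\|\nabla\beta\|\le1/2$ and $\kappa\|\nabla^2\beta\|_{\rm op}\le1/2$ everywhere.

Let $H(x)=\|x\|^2/2$ for $\|x\|\le2r$, and $H(x)=2r\|x\|-2r^2$ otherwise. For signs $\theta_{j,s}\in\{\pm1\}$, define
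$$\phi_j(x)=H(x)+\kappa r^2\sum_{s\in\mathcal C}\theta_{j,s}\,\beta\Big(\frac{x-as}r\Big).$$
The term indexed by $s$ is supported in the closed ball $\mathcal B_s$ of radius $r/3$ around $as$. These balls are disjoint and lie in $\{\|x\|\le4r/3\}$.

On $\{\|x\|<2r\}$ the Hessian of $\phi_j$ lies between $I/2$ and $3I/2$, and on $\{\|x\|>4r/3\}$ we have $\phi_j=H$. So $\phi_j$ is locally convex everywhere, hence convex, and it is $3/2$-smooth. Its gradient has norm at most $\max\{2r,\,4r/3+r/2\}=2r$. It follows that $\Phi(w)=\sum_j\phi_j(w^j)$ is convex, $3/2$-smooth and $1$-Lipschitz.

There are two kinds of examples, with identifiers that do not depend on $\theta$.

- There are $n-kmJ$ *locks*, each with loss $K\Phi/(n-kmJ)$. The multiplier is at most $2/7$, so this loss is $1$-Lipschitz and $1$-smooth.
- For each block $j$, coordinate $i\le J$ and sign $\epsilon$, there are $k$ *keys* with loss $-\epsilon w^j_i$.

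For $\mathbf s=(s^1,\dots,s^m)\in\mathcal C^m$, let $S(\mathbf s)$ contain all locks and the keys with $\epsilon=s^j_i$. It has $n$ examples, and
$$F_{S(\mathbf s)}(w)=\frac Kn\sum_{j\le m}G_j(w^j),\qquad G_j(x)=\phi_j(x)-a\langle s^j,x\rangle .$$

**The price of a wrong sign.** Write $\theta_j=\theta_{j,s^j}$ and $x_j^\star=as^j-\kappa r\theta_j\mathbf e_1$. Within distance $r/6$ of $as^j$, the function $G_j$ equals $\|x-x_j^\star\|^2/2$ plus a constant. This region contains the ball of radius $\kappa r$ around $x_j^\star$. By convexity, $x_j^\star$ minimizes $G_j$, and
$$G_j(x)-G_j(x_j^\star)\ge\kappa^2r^2/2\qquad\text{whenever }\|x-x_j^\star\|\ge\kappa r .$$
The point with blocks $x_j^\star$ and remaining coordinates zero has norm at most $(1+\kappa)/2$, so it lies in $\mathcal W$.

Call block $j$ of $w$ *wrong* if $\theta_j\,(w^j-as^j)_1\ge0$. A wrong block is at distance at least $\kappa r$ from $x_j^\star$. Hence
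$$F_{S(\mathbf s)}(w)-\min_{\mathcal W}F_{S(\mathbf s)}\ \ge\ \frac{K\kappa^2}{8nm}\cdot\#\{\text{wrong blocks of }w\}.\tag{9}$$

**Each block is often wrong.** Draw $\mathbf s$ and $\theta$ uniformly and independently, and fix $j$. Consider the following experiment. Train on $S(\mathbf s)$ together with the $kJ$ keys of block $j$ that have the opposite signs. Then delete those $kJ$ keys, which leaves $S(\mathbf s)$.

The training set contains both signs of every key in block $j$, so training is independent of $s^j$. Say that a call at $w$ *touches* $s$ if $w^j\in\mathcal B_s$. A call touches at most one codeword. Therefore
$$\begin{aligned}
\mathbb P(\text{training touches }s^j)&\le N/|\mathcal C|\le1/8&&\text{[property 1]},\\
\mathbb P(\text{some deletion recomputes})&\le\rho kJ\le1/8&&\text{[property 2]}.
\end{aligned}$$
Let $E$ be the event that neither happens, so $\mathbb P(E)\ge3/4$.

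Fix $\mathbf s$, the coins of the procedure, and every sign other than $\theta_{j,s^j}$. Suppose $E$ holds for one value of that sign. Every call then either concerns a key or has $w^j\notin\mathcal B_{s^j}$, so its answer does not depend on the sign. By induction over the calls, the execution is identical for the other value. In particular $E$ holds for both values and the final model is the same. Its block $j$ is wrong for at least one of the two values.

The experiment thus returns a wrong block $j$ with probability at least $\mathbb P(E)/2\ge3/8$. Apply property 3 for each fixed $(\mathbf s,\theta)$. It shows that training directly on $S(\mathbf s)$ returns a wrong block $j$ with probability at least $1/4$.

**Conclusion.** This holds for every $j$, so
$$\begin{aligned}
\mathbb E_{\mathbf s,\theta}\,\mathcal E(S(\mathbf s))&\ge\frac{K\kappa^2}{32n}&&\text{[(9)]}\\
&\ge\frac{\kappa^2}{256\sqrt2}\cdot\frac{\sqrt{\min\{d,\rho nJ\}}}{\rho nJ}&&\Big[k\ge\tfrac1{16\rho J},\ m\ge\tfrac12\min\{d/J,\rho n\}\Big].
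\end{aligned}$$
Some pair $(\mathbf s,\theta)$ attains at least this average. ∎

## B The Per-Step Alternative

This appendix shows that the factor $\sqrt T$ is inherent to step-by-step couplings. Call a coupling *per-step* if, given $X_{1:t-1}=Y_{1:t-1}=h$, the pair $(X_t,Y_t)$ is a coupling of $p(\cdot\mid h)$ and $q(\cdot\mid h)$. Rejection followed by reflection has this form. It keeps the run with probability $\mathbb E\big[\prod_t\min(q/p,1)\big]$, which clips each factor of the weight at one.

**Proposition B.1 (Per-step couplings).** *In (3), let $\gamma=1$ and $\sigma=\sqrt T/\rho$ with $\rho\le1$, and let the edited loss be linear with a unit gradient. Every per-step coupling has $\mathbb P(Y=X)\le e^{-\rho\sqrt T/3}$, while Algorithm 1 has $\mathbb P(Y=X)\ge1-\rho$.*

**Proof.** At every prefix, the two step laws are at TV distance $\mathbb P(|G|\le1/(2\sigma))$, where $G$ is standard normal. Since $\sigma\ge1$ and the normal density exceeds $1/3$ on $[-1/2,1/2]$, this distance is at least $1/(3\sigma)$. A per-step coupling therefore agrees on all $T$ steps with probability at most $(1-1/(3\sigma))^T\le e^{-\rho\sqrt T/3}$. The second claim follows from Theorem 4.2(3) and the bound $\delta_T\le\rho$ of Appendix A.2. ∎
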